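\documentclass[aps,prl,notitlepage,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Err}{\mathrm{Err}}

\begin{document}

\title{A Short Proof of the Provably Efficient Adiabatic Learning Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Learned force fields replace the repeated ground-state calculations of adiabatic quantum-classical dynamics. The provably efficient adiabatic learning (PEAL) theorem of Peng, Liu, Chern and Luo bounds the resulting error. For a gapped $n$-qubit system with error-bounded dynamics, $O(\log n)$ samples give errors $O(\sqrt T)$, $O(\sqrt{\log T})$ or $O(1)$ after $T$ steps, according to the tails of the learning error. We give a short proof of this theorem, and of the ground-state learning theorem beneath it, from the Lieb--Robinson bound and Hoeffding's inequality. The original argument assumes that the learning error obeys the same bound on predicted paths as on training paths. We recover its conclusion under that assumption, show that the assumption can fail, and remove it by specifying which near-optimal solution of the regression to use. We do not claim that this choice can be computed efficiently.
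\end{abstract}

\maketitle

\emph{Introduction.}--- Many simulations in chemistry and materials science treat slow variables classically and keep the fast electrons in their instantaneous ground state~\cite{Marx}. Each time step then requires a ground-state calculation, and machine-learned force fields are widely used to avoid this cost~\cite{Behler}. Rigorous guarantees exist for a single such calculation. Ground-state properties in a gapped phase can be learned from data~\cite{Huang}, with a number of samples logarithmic in the system size~\cite{Lewis,Onorati} or, under further assumptions, independent of it~\cite{Wanner}.

Peng, Liu, Chern and Luo extended these guarantees to trajectories in their PEAL theorem (Theorems 2 and 6 of Ref.~\cite{PEAL}). Their proof quotes the learning theorem of Lewis \emph{et al.}~\cite{Lewis}, which takes three appendices and uses spectral flow~\cite{Bachmann}, a norm inequality for observables, and a generalization bound from learning theory. It then treats three tail assumptions in turn and adds a perturbative lemma for observables. We know of no other proof.

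In this work, we prove the whole chain with three short lemmas and a comparison of paths. Spectral flow is replaced by averaging the logarithm of a response function over a circle, an idea of Wang and Hazzard~\cite{Wang}. The same estimate controls observables along the path, so the perturbative lemma disappears. The generalization bound is replaced by an entrywise estimate of one Gram matrix, as in Refs.~\cite{Greenshtein,Chatterjee}. All three rates come from one standard convexity inequality. From Ref.~\cite{Lewis} we keep the features, the regression, and the norm inequality, which we reprove in a paragraph. Our contribution is this shorter route, and the individual tools are known.

One step needs more care than it receives in Ref.~\cite{PEAL}. The learning theorem bounds the error on exact paths, where the data are drawn, but the proof applies it on predicted paths. If this transfer is granted, our proof covers every solution of the regression. A one-qubit example shows that the transfer, and with it the conclusion, can fail for a badly chosen solution. We therefore also give a rule for choosing the solution under which the theorem holds with no transfer assumption. The rule adapts the stability constraint of Tu \emph{et al.}~\cite{Tu} from imitation learning.

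\emph{Adiabatic Dynamics and Its Learning Problem.}--- The quantum-classical Hamiltonian is
\begin{equation}
H=H_q+\sum_{\alpha,i}g_\alpha O_{\alpha,i}G_{\alpha,i}(\vec P,\vec Q)+H_{cl}(\vec P,\vec Q).
\end{equation}
Write $x=(g,\vec P,\vec Q)$, rescaled to lie in $\cX=[-1,1]^m$. We use the notion of a gapped, geometrically local family that Ref.~\cite{PEAL} takes from Ref.~\cite{Lewis}. The $n$ qubits occupy the sites $j$ of a $d$-dimensional lattice, and $H(x)=\sum_jh_j(x)$ up to a scalar. The term $h_j$ acts within a bounded distance of $j$ and depends on a set $I_j$ of boundedly many coordinates. It is $C^1$, with bounded norm and first derivatives. A coordinate may enter many terms, as $g_\alpha$ does. Throughout $\cX$ there is a gap of at least $\Delta>0$ above the lowest eigenvalue.

Let $\rho(x)$ be the normalized ground-state projector, and put $f_O(x)=\tr\rho(x)O$. Fix $k$. An \emph{observable} is a Hermitian operator of norm at most $1$ that either acts on at most $k$ qubits, located anywhere, or is a sum of terms whose supports have size and diameter at most $k$. Let $(O_a)_{a\in\cA}$ be a finite list of observables containing the $O_{\alpha,i}$ and any others to be predicted. Write $f_a=f_{O_a}$ and $f=(f_a)_{a\in\cA}$.

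One step of the classical solver is a map $\Phi:\cX\times\mathbb R^{\cA}\to\cX$ that advances $x$ given the quantum expectations. We need only that it is measurable. A \emph{model} is a measurable map $F:\cX\to\mathbb R^{\cA}$. Given $x_0$ and a disturbance $u=(u_0,\dots,u_T)$, it generates the path
\begin{equation}
x^{F,u}_{0}=x_0,\qquad
x^{F,u}_{t+1}=\Phi\big(x^{F,u}_t,\,F(x^{F,u}_t)+u_t\big).
\end{equation}
The exact simulation is $x^{f,0}$. An \emph{output} $z^{F,u}_t$ is either a coordinate $x^{F,u}_{t,c}$ or a predicted expectation $F_a(x^{F,u}_t)$. Let $\cD_F$ be the law of $x^{F,0}_t$ when $x_0\sim\cD_{\rm init}$ and $t$ is independent and uniform in $\{0,\dots,T\}$. For a probability vector $\pi$ on $\cA$, put
\begin{equation}
\|u\|_\pi=\sum_a\pi_a\max_{t\le T}|u_{t,a}|.
\end{equation}

\begin{definition}[Error Bounded Property]\label{def:ebp}
The dynamics has the Error Bounded Property with constant $K$ if each coordinate $c$ has a probability vector $\pi$ with
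\begin{equation}
|x^{f,u}_{t,c}-x^{f,0}_{t,c}|\le K\|u\|_\pi
\end{equation}
for all $u$, all $t\le T$ and all $x_0$ in the support of $\cD_{\rm init}$.
\end{definition}

Definition 1 of Ref.~\cite{PEAL}, read at the solver's time steps as in the proof there, is the case where $\pi$ is concentrated on the observable coupled to the site of $c$. General weights weaken that hypothesis by letting errors spread between sites.

\emph{The Learning Algorithm and Its Guarantee.}--- Fix an accuracy $\epsilon$ and put $\sigma=\sqrt\epsilon/5$. The algorithm has three steps.

(i) Data. Draw $N$ independent points from $\cD_f$ and label each with $f$. Let $\|\cdot\|_N$ be the root mean square over these points.

(ii) Training. Let $\cP$ be the set of Pauli strings on at most $k$ qubits. (For sums of geometrically local terms, the $O(n)$ strings of diameter at most $k$ suffice.) For each $A\in\cP$, divide $\cX$ into \emph{cells} by cutting every coordinate in $\bigcup_{\dist(j,A)\le r}I_j$ into $\lceil2/\zeta\rceil$ equal intervals. The identity string has the single cell $\cX$. Let $\phi(x)\in\{0,1\}^{m_\phi}$ list the indicators of all these cells. A \emph{fit} is a model $\cM_a=w_a\cdot\phi$ with
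\begin{equation}
\|w_a\|_1\le B,\qquad\|\cM_a-f_a\|_N\le2\sigma\quad(a\in\cA).
\label{eq:fit}
\end{equation}
Lemma~\ref{lem:approx} gives the hyperparameters $r,\zeta,B$ and shows that training error $\sigma$ is attainable. Fits are thus near-optimal solutions of the LASSO regression of Ref.~\cite{Lewis}, which accepts any solution whose squared error is within $O(\epsilon)$ of the optimum.

To choose among them, define the \emph{gain} of a model $F$ as the infimum of all $\kappa\ge1$ such that each output has a probability vector $\pi$ with
\begin{equation}
|z^{F,u}_t-z^{F,0}_t|\le\kappa\big(\|u\|_\pi+\sqrt\epsilon\big)
\label{eq:gain}
\end{equation}
for all $u,t,x_0$ as in Definition~\ref{def:ebp}. Choose a \emph{stable fit}, meaning one whose gain is less than twice the infimum over all fits. This rule uses only the data, the solver and the set of initial conditions.

(iii) Prediction. For a new $x_0\sim\cD_{\rm init}$, return the outputs $z^{\cM,0}_t$.

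\begin{theorem}[PEAL Theorem (Informal)]\label{thm:informal}
Assume the Error Bounded Property. With $O(\log n)$ samples from exact paths, the error of each classical variable and each observable over $T$ steps is (i) $O(\sqrt T)$ in general, (ii) $O(\sqrt{\log T})$ if the learning error is sub-Gaussian, and (iii) $O(1)$ if the learning error is bounded.
\end{theorem}

The formal statement and its proof occupy Secs.~I--III of the Supplemental Material. Like the formal theorem in Ref.~\cite{PEAL}, it concerns sample size and accuracy. Finding a fit is a convex program, and the choice of fit does not affect the cost of prediction. We do not know how to find a stable fit efficiently. Section~IV, which is not needed for the theorem, obtains rate (i) with efficient training when labels may be requested on predicted paths.

\emph{A One-Qubit Example.}--- An arbitrary fit will not do, even if it is exactly optimal. Related obstructions are known in imitation learning~\cite{Simchowitz}. Take
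\begin{equation}
H=(X-Z)/8+QZ+P^2/2+V(Q),
\end{equation}
whose gap is at least $1/4$. Here
\begin{equation}
f(Q)=\langle Z\rangle=\frac{1-8Q}{\sqrt{1+(1-8Q)^2}},
\end{equation}
so $f(0)=1/\sqrt2$ and $|f'(0)|=2\sqrt2>2$. Choose $V'=Q-f(Q)$ and unit damping. Given a value $y$ for $\langle Z\rangle$, the semi-implicit Euler step of unit length is
\begin{equation}
P'=f(Q)-y-Q,\qquad Q'=f(Q)-y,
\end{equation}
after which we clip both values to $[-1,1]$. The Error Bounded Property holds with $K=2$ for every $T$, and exact paths have $Q_t=0$ for $t\ge1$.

Let $J$ be the grid interval containing $Q=0$. Take $P_0=0$, and let $Q_0$ be uniform on two points of $J$ at distance $|J|/2$. This is allowed because the theorem is uniform in $\cD_{\rm init}$. All training points have $Q\in J$. The model equal to the mean label $w$ on $J$ and to zero elsewhere is therefore optimal, and its error is $O(\zeta)$ almost surely under $\cD_f$.

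Its two possible predictions $Q_1=f(Q_0)-w$ are $O(\zeta)$ and, for small $\zeta$, differ by more than $|J|$. One of them lies outside $J$, where the model vanishes, and leads to $Q_2=f(Q_1)=1/\sqrt2+O(\zeta)$. With probability at least $1/2$, the error at $T=2$ thus stays of order one as $\epsilon,\zeta\to0$.

\emph{Conclusion.}--- The PEAL theorem follows from one locality estimate for gapped ground states and elementary probability, with constants independent of the system size. The same argument gives the original conclusion for every fit under the original transfer assumption, and for a stable fit without it. Whether a stable fit can be found efficiently from exact-path data alone remains open.

\clearpage
\onecolumngrid
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\section*{\large Supplemental Material}

The letter $C$ denotes constants that depend only on $d$, $k$, $\Delta$, $K$ and the bounds on the terms $h_j$. We quote two results.

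\emph{Lieb--Robinson bound} (Ref.~\cite{LR}; Theorem 2.3 and Eq.~(2.15) of Ref.~\cite{NS}). There are constants $C,v>0$ such that, if $\|A\|,\|V\|\le1$ and $V$ acts within the interaction range of site $j$, then
\begin{equation}
\big\|[e^{itH}Ae^{-itH},V]\big\|\le Ce^{v|t|-\dist(j,A)}.
\label{eq:LR}
\end{equation}

\emph{Hoeffding's inequality}~\cite{Hoeffding}. The mean of $N$ independent $[0,1]$-valued variables differs from its expectation by more than $\lambda$ with probability at most $2e^{-2N\lambda^2}$.

\section*{I. Locality of gapped ground states}

\begin{lemma}\label{lem:local}
There is a constant $\mu>0$ such that, for every nonidentity $A\in\cP$ and all $x,x'\in\cX$,
\begin{equation}
|f_A(x)-f_A(x')|\le C\sum_je^{-\mu\dist(j,A)}\sum_{c\in I_j}|x_c-x'_c|.
\label{eq:local}
\end{equation}
\end{lemma}

\textbf{Proof.} We follow the method of Ref.~\cite{Wang}. At a given point of $\cX$, let $E$ be the ground energy and $\Pi$ the ground projector. Let $R(\omega)$ be $(H-E-\omega)^{-1}$ on the excited states and zero on the ground space. Put
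\begin{equation}
\chi_V(\omega)=\tr\rho\big(AR(\omega)V+VR(-\omega)A\big).
\end{equation}
Take $V$ as in Eq.~\eqref{eq:LR} and write $\ell=\dist(j,A)$. Because of the gap, $\chi_V$ is holomorphic for $|\omega|<\Delta$, and $|\chi_V|\le4/\Delta$ on the circle $|\omega|=\Delta/2$. For $\operatorname{Im}\omega>0$, expansion in an eigenbasis of $H$ gives
\begin{equation}
\chi_V(\omega)=i\int_0^\infty e^{i\omega t}\,\tr\rho\,[e^{itH}Ae^{-itH},V]\,dt,
\end{equation}
where the ground-space terms cancel because $\tr\Pi A\Pi V=\tr\Pi V\Pi A$.

The commutator obeys Eq.~\eqref{eq:LR} and has norm at most $2$. Its norm is therefore at most $Ce^{\theta(vt-\ell)}$ with $\theta=\min\{1,\Delta/(8v)\}$. Hence $|\chi_V(\omega)|\le Ce^{-\theta\ell}$ when $\operatorname{Im}\omega\ge\Delta/4$, which holds on one third of the circle. Since $\log|\chi_V(0)|$ is at most the mean of $\log|\chi_V|$ over the circle,
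\begin{equation}
|\chi_V(0)|\le(Ce^{-\theta\ell})^{1/3}(4/\Delta)^{2/3}\le Ce^{-\mu\ell},\qquad\mu=\theta/3.
\label{eq:chi}
\end{equation}

Now traverse the segment from $x$ to $x'$ in unit time. The gap makes $\Pi$ a $C^1$ projector of constant rank. Differentiating $(H-E)\Pi=0$ and $\Pi^2=\Pi$ gives $\dot\Pi=-R(0)\dot H\Pi-\Pi\dot HR(0)$, so $\dot f_A=-\sum_j\chi_{\dot h_j}(0)$. Apply Eq.~\eqref{eq:chi}, using linearity in $V$ and $\|\dot h_j\|\le C\sum_{c\in I_j}|x_c-x'_c|$, and integrate. \qed

\section*{II. Learning ground-state properties}

\begin{lemma}\label{lem:approx}
One can choose $r=C\log(1/\sigma)$, $\zeta=\sigma/C$ and $B=\exp\big(C\log^{d+1}(1/\sigma)\big)$ so that every observable $O$ has the following properties.

(a) There are $b_c\ge0$ with $\sum_cb_c\le C$ and $|f_O(x)-f_O(x')|\le\sum_cb_c|x_c-x'_c|$ for all $x,x'\in\cX$.

(b) There is a vector $w^*$ with $\|w^*\|_1\le B$ and $|w^*\cdot\phi-f_O|\le\sigma$ on all of $\cX$.
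\end{lemma}

\textbf{Proof.} Write $O=\sum_{A\in\cP}\alpha_AA$, where $|\alpha_A|\le1$. We first prove the norm inequality $\sum_A|\alpha_A|\le C$ of Ref.~\cite{Lewis} by testing against product states (see also Ref.~\cite{HCP}). If $O$ acts on at most $k$ qubits, there are at most $4^k$ terms. Otherwise every string occurring in $O$ has diameter at most $k$. Join two such nonidentity strings when their supports are within distance $k$. This graph has bounded degree, so it has a proper coloring with $C$ colors. The strings of one color class $S$ have disjoint supports, so
\begin{equation}
\tau=2^{-n}\prod_{A\in S}\big(1+\sgn(\alpha_A)A\big)
\end{equation}
is a state. A product of two or more strings of $S$ has diameter greater than $k$ and does not occur in $O$. Thus $\sum_{A\in S}|\alpha_A|=\tr\tau O-2^{-n}\tr O\le2$. Summing over colors proves the inequality.

On a $d$-dimensional lattice, $\sum_je^{-\mu\dist(j,A)/2}\le C$. Summing Eq.~\eqref{eq:local} with weights $|\alpha_A|$ therefore gives (a).

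Equation~\eqref{eq:local} also shows that $f_A$ varies by at most $C(\zeta+e^{-\mu r/2})$ on each cell of $A$. Give that cell the weight $\alpha_Af_A(x)$, for any one of its points $x$. The resulting $w^*$ has error at most $C(\zeta+e^{-\mu r/2})\sum_A|\alpha_A|$, which is at most $\sigma$ for suitable constants in $r$ and $\zeta$. Each string has at most $W=\lceil2/\zeta\rceil^{Cr^d}$ cells, so $\|w^*\|_1\le CW\le B$. \qed

\medskip
Applying (b) to each $O_a$ gives a model $\cM^*_a=w^*_a\cdot\phi$ that is a fit for every data set. In particular, stable fits exist. Since $m_\phi\le(4n)^kW$, for $0<\epsilon<1/e$ and $0<\delta<1$ the sample size
\begin{equation}
N=\big\lceil8B^4\sigma^{-4}\log(2m_\phi^2/\delta)\big\rceil\le\log(2n/\delta)\exp\big(C\log^{d+1}(1/\epsilon)\big)
\label{eq:N}
\end{equation}
has the form $\log(n/\delta)\,2^{\mathrm{polylog}(1/\epsilon)}$ used in Ref.~\cite{PEAL}.

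\begin{lemma}\label{lem:learn}
With probability at least $1-\delta$ over the data, every fit satisfies $\E_{\cD_f}|\cM_a-f_a|^2\le\epsilon$ for all $a$.
\end{lemma}

\textbf{Proof.} Apply Hoeffding's inequality to the $m_\phi^2$ products $\phi_i\phi_j$. With probability at least $1-\delta$, all their sample means are within $\sigma^2/(4B^2)$ of their expectations. For any fit, the vector $\xi=w_a-w_a^*$ has $\|\xi\|_1\le2B$ and $\|\xi\cdot\phi\|_N\le3\sigma$. Expanding the square gives
\begin{equation}
\E_{\cD_f}(\xi\cdot\phi)^2\le\|\xi\cdot\phi\|_N^2+\|\xi\|_1^2\,\frac{\sigma^2}{4B^2}\le10\sigma^2.
\end{equation}
The $L^2(\cD_f)$ norm of $\cM_a-f_a$ is thus at most $(\sqrt{10}+1)\sigma\le\sqrt\epsilon$. \qed

\section*{III. Proof of Theorem~\ref{thm:informal} (PEAL Theorem)}

For a model $\cM$ and an output $z$, let $\Err=\max_{t\le T}|z^{\cM,0}_t-z^{f,0}_t|$. The three conditions of Ref.~\cite{PEAL} on the learning error, each required for all $a$, are
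\begin{equation}
\text{(i) }\E|\cM_a-f_a|^2\le\epsilon,\qquad
\text{(ii) }\E e^{s(\cM_a-f_a)}\le e^{\epsilon s^2/2}\ \ (s\in\mathbb R),\qquad
\text{(iii) }|\cM_a-f_a|\le\sqrt\epsilon\ \text{ a.s.}
\end{equation}

\begin{theorem}[PEAL Theorem]\label{thm:formal}
Let $T\ge1$, $0<\delta,\eta<1$ and $0<\epsilon<1/e$, and assume the Error Bounded Property. Let $\cM$ be a stable fit to $N$ samples from exact paths, with $N$ as in Eq.~\eqref{eq:N}. Fix any classical variable or observable as the output. With probability at least $1-\eta-\delta$ over the data and $x_0\sim\cD_{\rm init}$,
\begin{equation}
\Err\le C\sqrt{T\epsilon/\eta}.
\label{eq:b1}
\end{equation}
If $\cM$ satisfies (ii) under $\cD_f$, then with probability at least $1-\eta$ over $x_0$,
\begin{equation}
\Err\le C\sqrt{\epsilon\log(2T/\eta)}.
\label{eq:b2}
\end{equation}
If $\cM$ satisfies (iii) under $\cD_f$, then for almost every $x_0$,
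\begin{equation}
\Err\le C\sqrt\epsilon.
\label{eq:b3}
\end{equation}
Moreover, let $\cM$ be any model, stable or not, that satisfies (i), (ii) or (iii) under the law $\cD_\cM$ of its own paths. Then Eq.~\eqref{eq:b1}, \eqref{eq:b2} or \eqref{eq:b3} holds with probability at least $1-\eta$, $1-\eta$ or $1$, respectively.
\end{theorem}

The last assertion and Lemma~\ref{lem:learn} together give the theorem for every fit under the transfer assumption of Ref.~\cite{PEAL}.

\medskip
\textbf{Proof.} A nonnegative combination of seminorms $\|\cdot\|_\pi$ is another such seminorm times the sum of the coefficients. Definition~\ref{def:ebp} and Lemma~\ref{lem:approx}(a) therefore give a constant $K'\ge1$ and, for every output, a vector $\pi$ with
\begin{equation}
|z^{f,u}_t-z^{f,0}_t|\le K'\|u\|_\pi.
\label{eq:out}
\end{equation}
A path of one model $F$ is a disturbed path of any other model $F'$. Indeed, by induction on $t$,
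\begin{equation}
x^{F,u}=x^{F',u+e},\qquad\text{where } e_t=(F-F')(x^{F,u}_t).
\label{eq:swap}
\end{equation}
The outputs $z^{F,u}_t$ and $z^{F',u+e}_t$ agree for a coordinate, and differ by $e_{t,a}$ for the observable $a$. We use this identity three times.

\emph{A stable fit has bounded gain.} Take $(F,F')=(\cM^*,f)$, so that $|e_{t,a}|\le\sigma$. Equation~\eqref{eq:out} gives $|z^{\cM^*,u}_t-z^{f,0}_t|\le K'(\|u\|_\pi+2\sigma)$. Add the same inequality for $u=0$ and use $4\sigma\le\sqrt\epsilon$. This shows that the fit $\cM^*$ has gain at most $K'$. Every stable fit thus satisfies Eq.~\eqref{eq:gain} with $\kappa=2K'$.

\emph{Errors on the exact path.} For a stable fit, take $(F,F')=(f,\cM)$ and $u=0$. Equation~\eqref{eq:gain} bounds $\Err$ by $2K'(\|e\|_\pi+\sqrt\epsilon)$, plus $\max_t|e_{t,a}|$ if the output is the observable $a$. Absorbing this term into $\pi$, we get
\begin{equation}
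\Err\le3K'\big(\|e\|_\pi+\sqrt\epsilon\big),
\label{eq:det}
\end{equation}
where $e_t=(f-\cM)(x^{f,0}_t)$ and $\pi$ does not depend on $x_0$.

\emph{Errors on the predicted path.} For an arbitrary model, take $(F,F')=(\cM,f)$ and $u=0$. In the same way, Eq.~\eqref{eq:out} gives Eq.~\eqref{eq:det} with $e_t=(\cM-f)(x^{\cM,0}_t)$. Here $\pi$ depends on neither $x_0$ nor $\cM$.

It remains to bound $Y=\|e\|_\pi$ for fixed $\cM$. For every convex $\Psi\ge0$ we have $\Psi(Y)\le\sum_a\pi_a\sum_{t=0}^T\Psi(|e_{t,a}|)$, and hence
\begin{equation}
\E_{x_0}\Psi(Y)\le(T+1)\sum_a\pi_a\,\E\,\Psi(|\cM_a-f_a|).
\label{eq:convex}
\end{equation}
The expectation on the right is under $\cD_f$ for the exact path and under $\cD_\cM$ for the predicted path.
\begin{itemize}
\item Under (i), take $\Psi(y)=y^2$. Markov's inequality gives $Y\le\sqrt{(T+1)\epsilon/\eta}$ with probability at least $1-\eta$.
\item Under (ii), take $\Psi(y)=e^{sy}$ with $s>0$. Then $\mathbb P(Y>y)\le2(T+1)e^{\epsilon s^2/2-sy}$. This equals $\eta$ for $s=y/\epsilon$ and $y=\sqrt{2\epsilon\log(2(T+1)/\eta)}$.
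\item Under (iii), take $\Psi(y)=\max\{y-\sqrt\epsilon,0\}$. Then $Y\le\sqrt\epsilon$ almost surely.
\end{itemize}
Substitution in Eq.~\eqref{eq:det} gives the three bounds. By Lemma~\ref{lem:learn}, every fit satisfies (i) under $\cD_f$ outside an event of probability at most $\delta$. \qed

\medskip
\emph{Remark.} If the Error Bounded Property is known only with $\max_{t,a}|u_{t,a}|$ in place of $\|u\|_\pi$, make the same replacement in the gain and in the proof. The sum over $a$ in Eq.~\eqref{eq:convex} becomes unweighted, so the bounds hold with $T$ replaced by $|\cA|T$. The union bound in Ref.~\cite{PEAL} runs over time steps only and would acquire the same factor.

\section*{IV. Efficient training on predicted paths}

The selection of a stable fit can be avoided by changing where the data are drawn, following Ross, Gordon and Bagnell~\cite{Ross}. We use the regret bound for exponential weights (Theorem 2.2 of Ref.~\cite{CBL}), applied to the $2m_\phi$ vertices of the ball $\|w\|_1\le B$. For any sequence of vectors with $\|\xi_l\|_\infty\le2B$, that rule chooses $w^l$ in the ball from $\xi_1,\dots,\xi_{l-1}$ so that
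\begin{equation}
\sum_{l=1}^N\xi_l\cdot(w^l-w)\le2B^2\sqrt{2N\log(2m_\phi)}\le N\sigma^2\qquad\text{whenever }\|w\|_1\le B.
\label{eq:regret}
\end{equation}
The second inequality follows from Eq.~\eqref{eq:N}.

\begin{proposition}
Assume the Error Bounded Property. In round $l=1,\dots,N$, simulate the current model $\cM^l_a=w^l_a\cdot\phi$ to draw $x^l\sim\cD_{\cM^l}$, and request $f(x^l)$. Put $e_{l,a}=(\cM^l_a-f_a)(x^l)$ and update each $w^l_a$ by exponential weights with $\xi_l=e_{l,a}\phi(x^l)$. Return $\cM=\cM^l$ for a uniformly random $l$. Then Eq.~\eqref{eq:b1} holds with probability at least $1-\eta$ over the training and $x_0$.
\end{proposition}

\textbf{Proof.} We have $\|\xi_l\|_\infty\le B+1\le2B$. By Lemma~\ref{lem:approx}(b),
\begin{equation}
\xi_l\cdot(w_a^l-w_a^*)\ge e_{l,a}^2-\sigma|e_{l,a}|\ge(e_{l,a}^2-\sigma^2)/2.
\end{equation}
Equation~\eqref{eq:regret} gives $N^{-1}\sum_le_{l,a}^2\le3\sigma^2\le\epsilon$. Taking expectations, $\E_\cM\E_{\cD_\cM}|\cM_a-f_a|^2\le\epsilon$. On the predicted path $\pi$ does not depend on $\cM$, so we may average Eq.~\eqref{eq:convex} over $\cM$ to obtain $\E Y^2\le(T+1)\epsilon$. Markov's inequality and Eq.~\eqref{eq:det} finish the proof. \qed

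\end{document}
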